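# The Compressed Sensing Wire-Tap Channel with an Arbitrary Eavesdropper

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the compressed sensing wire-tap channel, a message is carried by the support of a sparse Gaussian vector. Existing secrecy guarantees depend on the eavesdropper's sensing matrix being known or random. This paper lets her choose it after seeing the code. For inputs of sparsity rate at most $\kappa\le 1/2$ and an eavesdropper with sampling rate $\rho_e<\kappa$, the secrecy capacity in the large system limit is shown to be exactly $(1-\rho_e/\kappa)H_2(\kappa)$. Every smaller rate is achieved in a single channel use, by one code that is semantically secure against all matrices. The proof rests on a sharp inequality: for every matrix with $m$ rows, noiseless measurements of a Bernoulli–Gaussian vector reveal at most $mH_2(\kappa)/\kappa$ about its support. The worst case over matrices known to the sender is also found, exactly and in every dimension. Finally, choosing rows adaptively is shown to help the eavesdropper strictly, but by at most half a nat per measurement, and never enough to destroy secrecy.

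## I. INTRODUCTION

The wire-tap theory of Wyner [1] and of Csiszár and Körner [2] assumes that the sender Alice knows the channel of the eavesdropper Eve. Ozarow and Wyner [3] assumed only a limit on how many symbols Eve sees, and let her choose which. The present paper takes the same step for the compressed sensing wire-tap channel of Reeves, Goela, Milosavljevic, and Gastpar [4]. They showed that if Eve's matrix is i.i.d. Gaussian, a single extra measurement gives the receiver Bob a secrecy rate close to his full capacity. But Eve need not use a Gaussian matrix, and the general lower bound in [4, Theorem 1] contains log-determinants that she can drive to $-\infty$. The question here is how much secrecy follows from the number of her measurements alone.

Later work on related wire-tap models also describes Eve's matrix statistically [5], [6]. Replica formulas for the information in linear measurements concern random ensembles [7], [8]. The support recovery converses of Reeves and Gastpar [9] that hold for arbitrary matrices become vacuous as the noise vanishes, and their noiseless converses require i.i.d. entries. For additive MIMO channels, He and Yener [10] constructed codes secure against every eavesdropper with a given number of antennas, with optimal degrees of freedom. Schaefer and Loyka [11] found the capacity for a norm-bounded eavesdropper through a saddle point. Neither result applies to information carried by a support, and we will see that the present problem has no saddle point.

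### A. Channel Model

As in [4], the input is $\mathbf X\in\{0,1\}^p$ and the outputs are
$$\mathbf Y=A_bW\mathbf X\in\mathbb R^{m_b},\qquad \mathbf Z=A_eW\mathbf X\in\mathbb R^{m_e}.$$
The matrix $W$ is diagonal with i.i.d. $\mathcal N(0,1)$ entries, drawn afresh for each use. Bob's matrix is public, and any $m_b$ of its columns are linearly independent.

Each input has at most $k$ ones, where $1\le m_e<k<m_b\le p/2$. This is a power constraint, since the number of ones in $\mathbf x$ is $\mathbb E\|W\mathbf x\|^2$. The schemes of [4] satisfy it with $k=m_b-1$. Section II-D considers its removal.

Eve knows the code and may randomize. We distinguish three types of eavesdropper:

- A *static* Eve uses one arbitrary matrix throughout.
- A *block-adaptive* Eve chooses the matrix for each channel use from her earlier observations.
- A *fully adaptive* Eve chooses each of her $m_e$ rows from all earlier observations, including those of the current use.

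### B. Secrecy Capacities

Alice encodes a message $S$ into $n$ inputs using a randomized encoder. As in [4], a rate $R$ is achievable if $H(S)/(np)\to R$, Bob's error probability tends to zero, and $I(S;\mathbf Z^n)/n\to0$.

Let $C_s(A_e)$ be the secrecy capacity when Alice knows $A_e$, and let $C_w=\inf_{A_e}C_s(A_e)$. The *universal secrecy capacity* $C_u$ requires one sequence of codes to be secret uniformly over all static eavesdroppers. The capacity $C_a$ requires the same over all fully adaptive eavesdroppers. Thus $C_a\le C_u\le C_w$.

### C. Outline

Section II states the results, and Section III proves them. Two technical lemmas are proved in the Appendix. In the large system limit, $p\to\infty$, $k/p\to\kappa$ and $m_e/p\to\rho_e$, where $0<\rho_e<\kappa\le1/2$.

### D. Notations

Information is measured in nats, and $H_2$ is the binary entropy function. We identify $\mathbf x$ with its support and write $|\mathbf x|$ for its weight. The set of vectors of weight $k$ is $\mathcal X_k^p$, and $A(\mathbf x)$ consists of the columns of $A$ indexed by $\mathbf x$. Define
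$$\varphi(\lambda)=\ln(1+e^{-\lambda})+e^{-\lambda}\ln(1+e^{\lambda}),\qquad \varphi(\infty)=0,$$
so that $\varphi(\ln\frac t{1-t})=H_2(t)/t$. The derivative $\varphi'(\lambda)=-e^{-\lambda}\ln(1+e^\lambda)$ increases from $-1$ to $0$, so $\varphi$ is decreasing and convex. We put $\lambda_0=\ln\frac\kappa{1-\kappa}$ and $\varphi_0=\varphi(\lambda_0)=H_2(\kappa)/\kappa$.

## II. MAIN RESULTS

A noiseless real measurement has infinite precision, so it is not evident that it carries a bounded amount of information about $\mathbf X$. The first result, proved in Section III-A, finds the exact maximum.

**Theorem 1.** *Let $\mathbf X$ have i.i.d. Bernoulli$(\kappa)$ entries, with $0<\kappa<1$. Every $A\in\mathbb R^{m\times p}$ satisfies*
$$I(\mathbf X;AW\mathbf X)\le\frac{H_2(\kappa)}{\kappa}\,\mathbb E[\operatorname{rank}A(\mathbf X)].\tag{1}$$
*Moreover, for all $m$ and $p$,*
$$\sup_{A\in\mathbb R^{m\times p}}I(\mathbf X;AW\mathbf X)=\frac{H_2(\kappa)}{\kappa}\,\mathbb E[\min(|\mathbf X|,m)].\tag{2}$$

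Thus no matrix reveals more information than reading the entries of $\mathbf X$ in order until $m$ ones have been found.

### A. Universal Secrecy Capacity

The main result is proved in Section III-B.

**Theorem 2.** *In the large system limit,*
$$\lim_{p\to\infty}C_u=R_u:=\Big(1-\frac{\rho_e}{\kappa}\Big)H_2(\kappa).$$
*Moreover, for each $0<R<R_u$ there are $c>0$ and $p_0$ with the following property. For all $p\ge p_0$ and all $n\ge1$, there is a code with at least $e^{npR}$ messages and zero error probability such that*
$$I(S;\mathbf Z^n)\le e^{-cnp}\tag{3}$$
*for every message distribution and every block-adaptive eavesdropper.*

The guarantee (3) is semantic security, and it already holds for $n=1$. Taking $k=m_b-1$ shows which part of the phenomenon in [4] is robust. The jump in capacity at $m_e=m_b$ disappears when Eve designs her matrix. However, each of Bob's extra measurements still buys $H_2(\kappa)/\kappa$ secret nats, which is about $\ln(e/\kappa)$ for small $\kappa$.

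### B. The Worst Known Matrix

The next result, proved in Section III-C, is exact in every dimension.

**Theorem 3.** *The worst-case secrecy capacity over known matrices is*
$$C_w=\frac1p\ln\sum_{j=0}^{k-m_e}\binom{p-m_e}{j}.$$
*It converges to $R_w:=(1-\rho_e)H_2\big(\frac{\kappa-\rho_e}{1-\rho_e}\big)$.*

We have $R_u=(\kappa-\rho_e)\varphi(\lambda_0)$ and $R_w=(\kappa-\rho_e)\varphi(\lambda_0+\ln(1-\rho_e/\kappa))$. Hence $R_u<R_w$: an unknown matrix is strictly worse for Alice than the worst known one.

### C. Fully Adaptive Eavesdroppers

The following result is proved in Section III-D.

**Theorem 4.** *Let $R_a=(\kappa-\rho_e)\,\varphi\big(\lambda_0+\frac{\rho_e}{2(\kappa-\rho_e)}\big)$. Then*
$$0<R_a\le\liminf_{p\to\infty}C_a\le\limsup_{p\to\infty}C_a<R_u.$$
*For $0<R<R_a$, the coding statement of Theorem 2 holds against every fully adaptive eavesdropper.*

Since $\varphi'\ge-1$, we have $R_a\ge R_u-\rho_e/2$. Adaptivity is therefore worth at most half a nat per measurement.

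### D. Removing the Sparsity Constraint

All of the lower bounds remain valid if Alice may use every input in $\{0,1\}^p$. Write $C_u^*$ and $C_w^*$ for the resulting capacities. The following converse is proved in Section III-E.

**Theorem 5.** *Let $A_b$ have i.i.d. $\mathcal N(0,1)$ entries, let $m_b/p\to\rho_b\in(\rho_e,1/2)$, and set $\kappa=\rho_b$. Almost surely,*
$$R_u\le\liminf_{p\to\infty} C_u^*\le\limsup_{p\to\infty} C_u^*\le\max(R_u,\rho_b/2).$$
*The same holds with $C_w^*$ and $R_w$ in place of $C_u^*$ and $R_u$.*

Thus $R_u$ is also the unconstrained capacity whenever $\rho_e/\rho_b\le1-\rho_b/(2H_2(\rho_b))$. This threshold always exceeds $0.63$, is about $0.80$ at $\rho_b=0.2$, and tends to one as $\rho_b\to0$.

### E. Illustration of Bounds

For $\kappa=\rho_b=0.2$ and $\rho_e=0.1$, the limiting rates are as follows.

| Eavesdropper | Bits per input coordinate |
|---|---|
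| None | $0.722$ |
| Known i.i.d. Gaussian matrix [4] | at least $0.703$ |
| Worst known matrix | $0.453$ |
| Unknown matrix, static or block-adaptive | $0.361$ |
| Fully adaptive | at least $0.298$, less than $0.361$ |

## III. PROOFS

### A. Proof of Theorem 1

The conditional laws of $\mathbf Z$ can be mutually singular. The following lemma, proved in Appendix A, handles this and also covers adaptive measurements.

**Lemma 1.** *Fix a deterministic, possibly adaptive, strategy that makes $m$ measurements. The laws of $\mathbf Z$ given $\mathbf X=\mathbf x$ have densities $f_{\mathbf x}$ with respect to a common $\sigma$-finite measure $\nu$, with the following properties.*

*Let $A$ be the matrix chosen along the transcript $z$. There is a set of rows $J=J(z)$ such that, whenever $f_{\mathbf x}(z)>0$, the rows of $B=A_J(\mathbf x)$ are a basis of the row space of $A(\mathbf x)$, and*
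$$f_{\mathbf x}(z)=\frac{e^{-q_{\mathbf x}/2}}{\sqrt{(2\pi)^{|J|}d_{\mathbf x}}},\qquad d_{\mathbf x}=\det(BB^T),\quad q_{\mathbf x}=z_J^T(BB^T)^{-1}z_J.\tag{4}$$
*Put $\Pi=B^T(BB^T)^{-1}B$, $\mu=B^T(BB^T)^{-1}z_J$ and $v_i=1-\Pi_{ii}$. If $i\in\mathbf x$ and $v_i>0$, then*
$$\frac{f_{\mathbf x}(z)}{f_{\mathbf x\setminus i}(z)}=\sqrt{v_i}\,\exp\Big(\frac{\mu_i^2}{2v_i}\Big).\tag{5}$$
*Given $\mathbf X=\mathbf x$, the variable $q_{\mathbf x}$ is stochastically dominated by $\chi^2_m$.*

Since $\Pi$ is an orthogonal projection, $0\le v_i\le1$, and
$$\sum_{i\in\mathbf x}v_i=|\mathbf x|-\operatorname{rank}A(\mathbf x),\qquad\sum_{i\in\mathbf x}\mu_i^2=q_{\mathbf x}.\tag{6}$$

For $i\in\mathbf X$, let $\lambda_i$ be the log-odds that $X_i=1$ given $\mathbf Z$ and the other entries $\mathbf X_{-i}$. By (5),
$$\lambda_i=\lambda_0+\tfrac12\ln v_i+\frac{\mu_i^2}{2v_i}\qquad\text{if }v_i>0.\tag{7}$$
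If $t_i=\Pr[X_i=1|\mathbf Z,\mathbf X_{-i}]$, then $\mathbb E[H_2(t_i)]=\mathbb E[X_iH_2(t_i)/t_i]$. This lets us charge all of the equivocation to the active coordinates:
$$H(\mathbf X|\mathbf Z)\ge\sum_{i=1}^pH(X_i|\mathbf Z,\mathbf X_{-i})=\mathbb E[T],\qquad T:=\sum_{i\in\mathbf X}\varphi(\lambda_i).\tag{8}$$

Now let $A$ be fixed and condition on $\mathbf X=\mathbf x$. The $v_i$ are then constants, and $\mu=\Pi w$, where $w$ is the standard Gaussian vector of active amplitudes. Thus $\mu_i\sim\mathcal N(0,1-v_i)$. We claim that
$$\mathbb E[\varphi(\lambda_i)\,|\,\mathbf X=\mathbf x]\ge\sqrt{v_i}\,\varphi_0\ge v_i\varphi_0.\tag{9}$$

This is immediate if $v=v_i$ is $0$ or $1$. Otherwise, let $\xi\sim\text{Bernoulli}(\kappa)$. Let $V$ have law $P_1=\mathcal N(0,1-v)$ if $\xi=1$, and $P_0=\mathcal N(0,v(1-v))$ if $\xi=0$. The ratio $dP_1/dP_0$ is the function in (5), so the left side of (9) equals $H(\xi|V)/\kappa$.

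That ratio is at least $\sqrt v$, so $P_1=\sqrt vP_0+(1-\sqrt v)P'$ for some law $P'$. We can therefore generate $V$ with an independent coin that, with probability $\sqrt v$, draws $V$ from $P_0$ regardless of $\xi$. Conditioning on the coin gives $H(\xi|V)\ge\sqrt vH_2(\kappa)$, which proves (9).

Combining (6), (8) and (9) gives $H(\mathbf X|\mathbf Z)\ge\varphi_0(\kappa p-\mathbb E[\operatorname{rank}A(\mathbf X)])$, which is (1).

For sharpness, Eve concentrates her measurements on part of the vector, in the spirit of the rate-sharing matrices of [12]. Let $F(\mathbf x)$ be the set of the first $m$ elements of $\mathbf x$, or all of $\mathbf x$ if $|\mathbf x|<m$.

**Lemma 2.** *For each ordering of the coordinates and each $\epsilon>0$, some $m\times p$ matrix satisfies $H(\mathbf X|\mathbf Z)\le H(\mathbf X|F(\mathbf X))+\epsilon$ for every input distribution.*

*Proof:* Let the $i$th column be $L^{-i}c_i$, where any $m$ of the vectors $c_i$ are independent. Suppose $F(\mathbf x)\ne F(\mathbf x')$. Let $i$ be the first index where these sets differ, say $i\in F(\mathbf x)$, and let $D=F(\mathbf x)\cap[1,i)$. Then $|D|<m$, $\mathbf x\cap[1,i]=D\cup\{i\}$ and $\mathbf x'\cap[1,i]=D$.

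Choose a linear functional $\ell$ with $\ell(c_i)=1$ and $\ell(c_j)=0$ for $j\in D$. As $L\to\infty$, the statistic $L^i\ell(\mathbf Z)$ tends to a standard Gaussian under $\mathbf x$ and to zero under $\mathbf x'$. These finitely many pairwise tests recover $F(\mathbf X)$ with maximal error probability tending to zero. Fano's inequality completes the proof. ∎

For i.i.d. input, let $\tau$ be the position of the $m$th one, or $p$ if there is none. Then $F(\mathbf X)$ is equivalent to $(X_1,\dots,X_\tau)$. Wald's identity gives $H(F(\mathbf X))=H_2(\kappa)\mathbb E[\tau]$ and $\kappa\mathbb E[\tau]=\mathbb E[\min(|\mathbf X|,m)]$. Together with (1), this proves (2).

### B. Proof of Theorem 2

We strengthen (1) to a bound on conditional Rényi entropy, build one code for all eavesdroppers, and then prove the converse.

*1) A Rényi bound:* Let $\pi$ be the posterior distribution of $\mathbf X$ given $\mathbf Z$, viewed as a vector. Fix $\theta\in(0,1/2)$ and let $\alpha=1/(1-\theta)$. The next lemma is in the spirit of the entropy method [13].

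**Lemma 3.** *For i.i.d. Bernoulli$(\kappa)$ input and any strategy,*
$$\mathbb E\|\pi\|_\alpha\le e^{2\theta^2p}\,\mathbb E[e^{-\theta T}].$$

*Proof:* Let $P$ be the joint law of $(\mathbf X,\mathbf Z)$, with density $g_{\mathbf x}(z)=\Pr[\mathbf X=\mathbf x]f_{\mathbf x}(z)$. Put
$$G=\mathbb E\|\pi\|_\alpha=\int\|g(z)\|_\alpha\,d\nu(z).\tag{10}$$
Let $Q$ have density $g_{\mathbf x}^\alpha\|g\|_\alpha^{1-\alpha}/G$. Then $Q(\mathbf x|z)=(g_{\mathbf x}/\|g\|_\alpha)^\alpha$ and $dQ/dP=Q(\mathbf x|z)^\theta/G$. Therefore
$$-\ln G=D(Q\|P)+\theta H_Q(\mathbf X|\mathbf Z).$$

Under $Q$, the conditional log-odds are $\alpha\lambda_i$. We have $\varphi(\alpha\lambda)\ge\varphi(\lambda)-2\theta$. For $\lambda\le0$ this follows from monotonicity. For $\lambda>0$ it follows from convexity, since $\alpha-1\le2\theta$ and $\lambda|\varphi'(\lambda)|\le\lambda(\lambda+\ln2)e^{-\lambda}<1$.

The argument for (8) now gives $H_Q(\mathbf X|\mathbf Z)\ge\mathbb E_Q[T]-2\theta p$. The lemma follows from the variational inequality $D(Q\|P)+\theta\mathbb E_Q[T]\ge-\ln\mathbb E_P[e^{-\theta T}]$. ∎

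**Lemma 4.** *For every $R'<R_u$ there is $\theta>0$ such that, for all large $p$, all $A_e$, and $\mathbf X$ uniform on $\mathcal X_k^p$,*
$$\mathbb E\|\pi\|_\alpha\le e^{-\theta pR'}.\tag{11}$$

*Proof:* First take i.i.d. input. Fix $\epsilon>0$, condition on $\mathbf X=\mathbf x$, and let $T'\le T$ retain only the terms with $v_i\ge\epsilon$. By (6) and (9), the conditional mean of $T'$ is at least $\varphi_0(|\mathbf x|-m_e-\epsilon p)$.

By (7), each retained term is a Lipschitz function of $\mu_i$, with constant at most
$$K=\sup_{u>0}\frac u\epsilon\,\big|\varphi'(\lambda_0+\tfrac12\ln\epsilon+\tfrac12u^2)\big|<\infty.$$
Since $\mu=\Pi w$, the sum $T'$ is $K\sqrt p$-Lipschitz in $w$. Gaussian concentration [13, Theorem 5.5] gives
$$\mathbb E[e^{-\theta T}|\mathbf X=\mathbf x]\le\exp\big(-\theta\varphi_0(|\mathbf x|-m_e-\epsilon p)+\theta^2K^2p/2\big).$$
Average over $\mathbf X$ using Hoeffding's lemma, and apply Lemma 3. Uniformly in $A_e$,
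$$\tfrac1p\ln\mathbb E\|\pi\|_\alpha\le-\theta(R_u-\varphi_0\epsilon)+\theta^2(2+K^2/2+\varphi_0^2/8)+o(1).$$

The uniform law on $\mathcal X_k^p$ is at most $e^{o(p)}$ times the i.i.d. law. The integral (10) is monotone and homogeneous in $g$, so the same estimate holds for uniform input. Choosing $\epsilon$ small and then $\theta$ small proves (11). ∎

Fix $R<R_u$ and $\gamma>0$ with $R+2\gamma<R_u$. Put $N=np$, and let $\mathbf X^n$ have the uniform law $U$ on $\mathcal X=(\mathcal X_k^p)^n$. We may condition on Eve's private randomness. From now on, $\pi$ denotes the posterior of $\mathbf X^n$.

This posterior is the product of the $n$ single-use posteriors, so its $\alpha$-norm is the product of their norms. Given the past, each factor obeys (11) with $R'=R+2\gamma$. Successive conditioning gives, for every block-adaptive eavesdropper,
$$\mathbb E\|\pi\|_\alpha\le e^{-\theta N(R+2\gamma)}.\tag{12}$$

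*2) One code for all eavesdroppers:* As in Goldfeld, Cuff, and Permuter [14], we combine doubly exponential concentration with a union bound. Here Eve has a continuum of noiseless channels, so we take the union over her possible *posteriors*. The following lemma is proved in Appendix B.

**Lemma 5.** *There is a family $\mathcal F$ of $e^{O(N^3)}$ nonnegative vectors on $\mathcal X$, each of mass between $1-4\cdot2^{-N}$ and $1$, with the following property. For every fully adaptive strategy and almost every transcript, some $u\in\mathcal F$ satisfies $\pi\ge(1-\beta)u$ pointwise. Here $\beta\in[0,1]$ depends on the transcript, and $\mathbb E[\beta]\le e^{-N}$.*

Let $M=\lceil e^{NR}\rceil$, $\zeta=e^{-N(R+\gamma)}$ and $\eta=e^{-\gamma N/4}$. Write $\bar u=\min(u,\zeta)$. Since $\|\pi\|_\alpha\ge|\mathcal X|^{-\theta}$, (12) also gives $U\le\zeta$ pointwise.

Assign the elements of $\mathcal X$ independently and uniformly to bins $\mathcal B_1,\dots,\mathcal B_M$. If $0\le h\le\zeta$ and $\|h\|_1\le1$, Bernstein's inequality gives
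$$\Pr\big[\,|Mh(\mathcal B_s)-\|h\|_1|>\eta\,\big]\le2e^{-\eta^2/(3M\zeta)}\le2\exp(-e^{\gamma N/2}/6).$$
For large $N$ we can therefore fix an assignment for which the deviation is at most $\eta$ for every $s$, for $h=U$, and for every $h=\bar u$ with $u\in\mathcal F$. In particular, no bin is empty.

To send $s$, Alice transmits a uniform element of $\mathcal B_s$. Consider one channel use with input $\mathbf x$. If $\mathbf x'\not\supseteq\mathbf x$ and $|\mathbf x'|\le k$, some column of $A_b(\mathbf x)$ lies outside the span of $A_b(\mathbf x')$. Then $\mathbf Y$ lies in that span with probability zero. Thus Bob recovers every input of weight at most $k$ almost surely, and hence recovers $s$.

Fix a strategy for Eve. Let $P_s$ be the law of her transcript given $s$, and let $P_U$ be its law under uniform input. Put $\omega=\sum_{\mathbf x}(\pi(\mathbf x)-\zeta)_+$. At most $1/\zeta$ entries of $\pi$ exceed $\zeta$, so Hölder's inequality gives $\omega\le\zeta^{-\theta}\|\pi\|_\alpha$. By (12), $\mathbb E[\omega]\le e^{-\theta\gamma N}$.

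For the vector $u$ supplied by Lemma 5,
$$\|\bar u\|_1\ge\|\min((1-\beta)u,\zeta)\|_1\ge1-\beta-4\cdot2^{-N}-\omega,$$
and
$$\frac{dP_s}{dP_U}=\frac{\pi(\mathcal B_s)}{U(\mathcal B_s)}\ge\frac{(1-\beta)(\|\bar u\|_1-\eta)}{1+\eta}.$$
Consequently, for every message,
$$\|P_s-P_U\|_{\rm TV}=\mathbb E_{P_U}\Big(1-\frac{dP_s}{dP_U}\Big)_+\le2e^{-N}+4\cdot2^{-N}+e^{-\theta\gamma N}+2\eta=:\Delta.$$

For any message distribution, the posterior of $S$ is thus within $2\Delta$ of its prior in expected total variation. Continuity of entropy gives $I(S;\mathbf Z^n)\le2\Delta\ln M+H_2(2\Delta)$. This proves (3).

*3) Converse:* For a memoryless eavesdropper channel, Fano's inequality and secrecy give the standard bound
$$npR\le I(S;\mathbf Y^n|\mathbf Z^n)+o(n)\le\sum_{t=1}^nI(\mathbf X_t;\mathbf Y_t|\mathbf Z_t)+o(n).$$
This may be averaged over finitely many static matrices. Including Eve's random choice in $\mathbf Z$, we obtain
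$$pR\le\max_{P_{\mathbf X}}I(\mathbf X;\mathbf Y|\mathbf Z)\le\max_{P_{\mathbf X}}H(\mathbf X|\mathbf Z).\tag{13}$$

Let Eve use Lemma 2 with a uniformly random ordering. Conditioning on the weight $|\mathbf X|=j$ costs at most $\ln(p+1)$. If $j\le m_e$, then $F(\mathbf X)=\mathbf X$. Otherwise, $j-m_e$ ones remain unknown among the $p-\tau$ positions after the $m_e$th one. With $t=j/p$,
$$\ln\binom{p-\tau}{j-m_e}\le(p-\tau)\ln\frac1{1-t}+(j-m_e)\ln\frac{1-t}t,$$
$$\mathbb E[\tau]=\frac{m_e(p+1)}{j+1}\ge\frac{m_ep}j-\frac{1-t}t.$$
Since $\frac{1-t}t\ln\frac1{1-t}\le1$, it follows that
$$H(\mathbf X\,|\,\mathbf Z,|\mathbf X|=j)\le p\Big(1-\frac{m_e}j\Big)H_2\Big(\frac jp\Big)+1+\epsilon.\tag{14}$$
The right side increases with $j$ on $[m_e,p/2]$. Taking $j=k$ gives $\limsup C_u\le R_u$ and completes the proof.

### C. Proof of Theorem 3

Since Bob recovers $\mathbf X$, the Csiszár–Körner formula (see [2] and [4, Eq. (6)]) reduces to $pC_s(A_e)=\max_{P_{\mathbf X}}H(\mathbf X|\mathbf Z)$. Let $\Lambda=\sum_{j=0}^{k-m_e}\binom{p-m_e}j$. Each value of $F$ is consistent with at most $\Lambda$ inputs, so Lemma 2 gives $pC_w\le\ln\Lambda$.

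For the other direction, enlarging the row space of $A_e$ only helps Eve, and changing its basis has no effect. We may thus assume that $A_eA_e^T=I$. Let $\Sigma_{\mathbf x}=A_e(\mathbf x)A_e(\mathbf x)^T\preceq I$. Each set of $m_e$ columns lies in exactly $\Lambda$ inputs, so the Cauchy–Binet formula gives $\sum_{|\mathbf x|\le k}\det\Sigma_{\mathbf x}=\Lambda$.

Alice uses the volume sampling distribution $P(\mathbf x)=\det\Sigma_{\mathbf x}/\Lambda$, familiar from column subset selection [15]. Then $H(\mathbf X)=\ln\Lambda-\mathbb E[\ln\det\Sigma_{\mathbf X}]$. Since $\mathbb E[\mathbf Z\mathbf Z^T]\preceq I$, the Gaussian maximum entropy bound, used as in [4], gives $I(\mathbf X;\mathbf Z)\le-\frac12\mathbb E[\ln\det\Sigma_{\mathbf X}]$. Therefore
$$H(\mathbf X|\mathbf Z)\ge\ln\Lambda-\tfrac12\mathbb E[\ln\det\Sigma_{\mathbf X}]\ge\ln\Lambda.$$
The limit follows from Stirling's formula.

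### D. Proof of Theorem 4

*1) Lower bound:* With adaptive rows the $v_i$ depend on the amplitudes, so we replace (9) by a pointwise estimate. Let $y=\rho_e/(2(\kappa-\rho_e))$, $\varphi_1=\varphi(\lambda_0+y)$ and $\sigma=|\varphi'(\lambda_0+y)|$. By (7), monotonicity, the tangent line bound at $\lambda_0+y$, and (6),
$$T\ge\sum_{i\in\mathbf X:\,v_i>0}v_i\,\varphi\Big(\lambda_0+\frac{\mu_i^2}{2v_i}\Big)\ge(\varphi_1+\sigma y)(|\mathbf X|-m_e)-\frac\sigma2q_{\mathbf X}.$$
Lemma 1 gives $\mathbb E[e^{\theta\sigma q_{\mathbf X}/2}|\mathbf X]\le(1-\theta\sigma)^{-m_e/2}$. Also,
$$(\varphi_1+\sigma y)(\kappa-\rho_e)-\sigma\rho_e/2=R_a.$$
For i.i.d. input, Hoeffding's lemma therefore gives
$$\tfrac1p\ln\mathbb E[e^{-\theta T}]\le-\theta R_a+O(\theta^2)+o(1)$$
uniformly over strategies. As in Lemma 4, this proves (11) for every $R'<R_a$ and every adaptive strategy. The derivation of (12) and the code construction then apply unchanged.

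*2) Strict upper bound:* The attack uses the fact that an unusually large sum of two entries suggests that both are active.

We need a simple recovery fact. Suppose each entry of a vector has a known finite list of values, and fewer than $r$ entries lie outside their lists. Then $r$ independent Gaussian measurements almost surely determine it among all such vectors. Indeed, its differences from the competitors lie in finitely many subspaces of dimension at most $r$, and the measurement matrix is almost surely injective on each.

Fix a large $t$, and put $a=\Pr[|\mathcal N(0,2)|>t]$ and $b=\Pr[|\mathcal N(0,1)|>t]$. In each use, Eve independently permutes the coordinates at random and pairs the first $2\ell$ of them, where
$$\ell=\Big\lfloor\frac{m_e-2}{2\kappa(1-\kappa a/4)}\Big\rfloor.$$
Since $\rho_e<\kappa$, we have $2\ell\le p$ for large $t$ and $p$. She then proceeds in two rounds.

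1. She takes $\lceil(2\kappa-\kappa^2+\kappa^2a/4)\ell\rceil$ Gaussian measurements of the $\ell$ pair sums of $W\mathbf X$, and decodes with the lists $\{0\}$.
2. Call a pair *small* if its sum has magnitude at most $t$. She takes $\lceil(\kappa^2(1-a)+\kappa^2a/4)\ell\rceil$ Gaussian measurements of the first entries of the small pairs, and decodes with the lists $\{0,\text{sum}\}$.

This uses at most $m_e$ rows. For any input of weight at most $k$, the expected number of nonzero sums is at most $(2\kappa-\kappa^2+o(1))\ell$. The expected number of small pairs with two active entries is at most $(\kappa^2(1-a)+o(1))\ell$. Both counts have variance $O(p)$. By Chebyshev's inequality, both rounds succeed with probability $1-o(1)$, uniformly in the input.

Eve then knows the small pairs, and she guesses that both entries of every other pair are active. A guess fails only if the pair has one active entry, of magnitude above $t$. By Fano's inequality, each pair contributes at most $H_2(b)+b\ln3+o(1)$ to the equivocation. Each unpaired coordinate contributes at most $H_2(k/p)$. This eavesdropper is memoryless across uses, so (13) gives
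$$\limsup_{p\to\infty} C_a\le R_u-\tfrac14\rho_eH_2(\kappa)\,a+H_2(b)+b\ln3.$$
As $t\to\infty$, we have $a=e^{-t^2/4+o(t^2)}$ and $H_2(b)+b\ln3=e^{-t^2/2+o(t^2)}$. The right side is therefore less than $R_u$ for large $t$.

### E. Proof of Theorem 5

The lower bounds follow from Theorems 2 and 3 with $k=m_b-1$. For the upper bounds we split by weight, as in [4]. The capacities depend only on the two marginal channels, so we may give Bob and Eve independent copies of $W$. Then, for every input law,
$$I(\mathbf X;\mathbf Y|\mathbf Z)\le\min\{H(\mathbf X|\mathbf Z),I(\mathbf X;\mathbf Y)\}.$$

Condition on $|\mathbf X|=j$ in (13), and let $r=\lceil\sqrt p\,\rceil$. For $j<m_b+2r$, the bound (14) gives equivocation at most $pR_u+o(p)$. With a fixed ordering, Section III-C gives at most $pR_w+o(p)$. It remains to show that $I(\mathbf X;\mathbf Y)\le m_b/2+o(p)$ for every law on $\mathcal X_j^p$ with $j\ge m_b+2r$.

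For fixed $\mathbf x\in\mathcal X_j^p$, the determinant $D_{\mathbf x}=\det(A_b(\mathbf x)A_b(\mathbf x)^T)$ is a product of independent $\chi^2_{j-i}$ variables, $0\le i<m_b$. For $d>2r$ we have $\mathbb E[(\chi_d^2)^{-r}]\le(d-2r)^{-r}$. By Markov's inequality,
$$D_{\mathbf x}\ge e^{-2r}\prod_{i=0}^{m_b-1}(j-i-2r)$$
except with probability $e^{-2r^2}\le e^{-2p}$. By the union bound and the Borel–Cantelli lemma, this almost surely holds for all such $j$ and $\mathbf x$ once $p$ is large.

Likewise, every column of $A_b$ has squared norm at most $(1+o(1))m_b$. The Gaussian maximum entropy bound now gives
$$I(\mathbf X;\mathbf Y)\le\frac12\sum_{i=0}^{m_b-1}\ln\frac j{j-i-2r}+o(p)\le\frac12\ln\frac{(m_b+2r)^{m_b}}{m_b!}+o(p)\le\frac{m_b}2+o(p).$$
This completes the proof.

## IV. CONCLUSION

The secrecy of the compressed sensing wire-tap channel does not depend on the eavesdropper's matrix being random. A linear advantage in measurements gives a positive secrecy rate against every linear eavesdropper, even a fully adaptive one. For sparse inputs, the capacities against the worst known matrix and against an unknown matrix have been determined.

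The exact limit of $C_a$ remains open. So does the question of whether dense inputs help in the range not covered by Theorem 5. The codes here are not explicit, and their reliability relies on Bob's channel being free of additive noise.

## APPENDIX

### A. Proof of Lemma 1

Let $J_{\mathbf x}$ be the set of $j$ for which row $j$ of $A(\mathbf x)$ is outside the span of the earlier rows. If $j\notin J_{\mathbf x}$, that row is a unique linear combination of the earlier rows in $J_{\mathbf x}$. Let $\hat z_j(\mathbf x)$ be the same combination of the entries of $z$. Whether $j\in J_{\mathbf x}$, and the value of $\hat z_j(\mathbf x)$, depend only on $\mathbf x$ and $z_1,\dots,z_{j-1}$.

Condition on $\mathbf X=\mathbf x$ and on the first $j-1$ observations. Each row is a function of the past. By induction, the active amplitudes therefore have the standard Gaussian law conditioned on the linear equations observed so far. Thus $Z_j=\hat z_j(\mathbf x)$ if $j\notin J_{\mathbf x}$. Otherwise, $Z_j$ has the nondegenerate Gaussian law that it would have if the rows had been fixed in advance.

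Build $\nu$ sequentially, using at step $j$ Lebesgue measure plus counting measure on the finite set $V_j=\{\hat z_j(\mathbf x):j\notin J_{\mathbf x}\}$. Let $J=\{j:z_j\notin V_j\}$. At a nondegenerate step, the conditional density is Gaussian off $V_j$ and zero on $V_j$. At a degenerate step, it is the indicator of $\hat z_j(\mathbf x)$. The product of these densities is (4) when
$$J_{\mathbf x}=J\quad\text{and}\quad z_j=\hat z_j(\mathbf x)\ \text{ for all }j\notin J,\tag{15}$$
and is zero otherwise.

The form $q_{\mathbf x}$ is the sum of the squared standardized innovations at the nondegenerate steps. Inserting independent standard Gaussians at the other steps shows that it is dominated by $\chi^2_m$.

If $v_i>0$, deleting column $i$ leaves the column space of $A(\mathbf x)$ unchanged. The linear relations among the rows are then unchanged, so (15) also holds for $\mathbf x\setminus i$. The determinant lemma and the Sherman–Morrison formula give $d_{\mathbf x\setminus i}=v_id_{\mathbf x}$ and $q_{\mathbf x\setminus i}=q_{\mathbf x}+\mu_i^2/v_i$. This proves (5). ∎

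### B. Proof of Lemma 5

We use the following theorem of Warren [16], in the form that permits zero signs [17]. If $s\ge t$, then $s$ real polynomials of degree at most $d$ in $t$ variables realize at most $(Csd/t)^t$ sign vectors in $\{-,0,+\}^s$, where $C$ is an absolute constant.

View the $n$ uses as one strategy making $r=nm_e\le N$ measurements of a vector of length $N$. By (4) and (15), the posterior is a function of the realized pair $(A,z)\in\mathbb R^{r\times N}\times\mathbb R^r$. This function does not depend on the strategy.

Let $E=\{\mathbf x\in\mathcal X:f_{\mathbf x}(z)>0,\ q_{\mathbf x}\le10N\}$ and $\beta=1-\pi(E)$. By Lemma 1,
$$\mathbb E[\beta]\le\Pr[\chi_N^2>10N]\le e^{-N}.$$
If $E$ is empty, any $u$ will do. Otherwise, let $\pi'$ be $\pi$ conditioned on $E$, so that $\pi\ge(1-\beta)\pi'$.

For $\mathbf x\in\{0,1\}^N$ and a set of rows $I$, let $d_{\mathbf x,I}$ and $d^+_{\mathbf x,I}$ be the principal minors indexed by $I$ of $A(\mathbf x)A(\mathbf x)^T$ and $A(\mathbf x)A(\mathbf x)^T+zz^T$, respectively. Put $\delta=2^{-N}$ and consider the polynomials
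$$d_{\mathbf x,I},\qquad d^+_{\mathbf x,I}-(1+j\delta)d_{\mathbf x,I},\qquad d_{\mathbf x,I}-e^{j\delta}d_{\mathbf x',I}$$
for all $\mathbf x,\mathbf x',I$ and all integers $0\le j\le20N/\delta$. There are $e^{O(N)}$ of them, of degree at most $2N$, in at most $2N^2$ variables. They therefore realize $e^{O(N^3)}$ sign vectors.

A sign vector determines which sets of rows of $A(\mathbf x)$ and of $[A(\mathbf x),z]$ are independent. It therefore determines each $J_{\mathbf x}$, which of the equalities $z_j=\hat z_j(\mathbf x)$ hold, the set $J$, and condition (15). Since $d^+_{\mathbf x,J}=(1+q_{\mathbf x})d_{\mathbf x}$ when (15) holds, it also determines $E$. Finally, it determines the lexicographically first minimizer $\mathbf x_0$ of $d_{\mathbf x}$ on $E$, and the set $E_0=\{\mathbf x\in E:d_{\mathbf x}\le e^{20N}d_{\mathbf x_0}\}$.

On $E$, the law $\pi'$ is proportional to the weights $(d_{\mathbf x_0}/d_{\mathbf x})^{1/2}e^{-q_{\mathbf x}/2}$. The weight of $\mathbf x_0$ is at least $e^{-5N}$. The total weight of $E\setminus E_0$ is at most $2^Ne^{-10N}\le\delta e^{-5N}$. On $E_0$, the sign vector fixes each weight to within a factor $e^\delta$. Hence any two laws $\pi_1',\pi_2'$ with the same sign vector satisfy
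$$\pi_2'\ge e^{-3\delta}\pi_1'\ \text{ on }E_0,\qquad\pi_1'(E_0)\ge e^{-\delta}.$$

For each sign vector with $E\ne\emptyset$, let $u$ be the pointwise infimum of its laws $\pi'$. Then $u\le\pi'$ and $1\ge\|u\|_1\ge e^{-4\delta}\ge1-4\delta$. These vectors form the required family. ∎

## REFERENCES

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[2] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[3] L. H. Ozarow and A. D. Wyner, "Wire-tap channel II," *AT&T Bell Lab. Tech. J.*, vol. 63, 1984.

[4] G. Reeves, N. Goela, N. Milosavljevic, and M. Gastpar, "A compressed sensing wire-tap channel," arXiv:1105.2621.

[5] F. Renna, N. Laurenti, and S. Tomasin, "Achievable secrecy rates over MIMOME Gaussian channels with GMM signals in low-noise regime," arXiv:1404.3411.

[6] W. Huleihel, N. Merhav, and S. Shamai, "On compressive sensing in coding problems: A rigorous approach," arXiv:1403.5874.

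[7] A. Tulino, G. Caire, S. Verdú, and S. Shamai, "Support recovery with sparsely sampled free random matrices," arXiv:1208.5269.

[8] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact," arXiv:1607.02524.

[9] G. Reeves and M. Gastpar, "Approximate sparsity pattern recovery: Information-theoretic lower bounds," arXiv:1002.4458.

[10] X. He and A. Yener, "MIMO wiretap channels with arbitrarily varying eavesdropper channel states," arXiv:1007.4801.

[11] R. F. Schaefer and S. Loyka, "The secrecy capacity of compound Gaussian MIMO wiretap channels," arXiv:1509.02182.

[12] G. Reeves and M. Gastpar, "The sampling rate-distortion tradeoff for sparsity pattern recovery in compressed sensing," arXiv:1006.3128.

[13] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[14] Z. Goldfeld, P. Cuff, and H. H. Permuter, "Semantic-security capacity for wiretap channels of type II," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

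[15] H. Avron and C. Boutsidis, "Faster subset selection for matrices and applications," *SIAM J. Matrix Anal. Appl.*, vol. 34, 2013.

[16] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, 1968.

[17] R. Pollack and M.-F. Roy, "On the number of cells defined by a set of polynomials," *Mathematika*, vol. 40, 1993.
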